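# Policy Teaching in Polylogarithmically Many Rounds with Unbudgeted Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In policy teaching, an interested party learns about an agent's reward in a known Markov Decision Process by offering payments and observing the agent's optimal policy. Existing guarantees for general dynamics are at least linear in the number of states. We show that the entire reward can be learned, up to potential shaping and to accuracy $\epsilon$, in $|A|\cdot\mathrm{polylog}(|S|H)\cdot\log(2/\epsilon)$ rounds, where $H$ is the effective horizon. This holds for all discounted dynamics. It requires observing the whole policy, and it uses exploratory payments that depend on actions, may be polynomially large in $|S|$ and $H$, and are exempt from the budget. Any policy that can be taught within budget with slack $\epsilon$ can then be taught within budget. Some such exemption is necessary: under a fixed payment cap, a deterministic algorithm can need linearly many rounds when the horizon is long. The proof shows that every two-action MDP has a policy around which an inverse-polylogarithmic fraction of all decisions barely interact. The exponent of the logarithm is large, so the result is asymptotic.

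**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]: Economics

**General Terms:** Algorithms, Economics, Theory

## 1. INTRODUCTION

A firm that changes its incentives often sees a response in many places at once. A publisher who is offered new revenue shares may revise the links on every page, and a carrier who is offered new rates may revise its routing at every depot. Each such experiment takes time, but it reveals many decisions. The firm would like the number of experiments to stay small as the system grows.

Zhang, Parkes and Chen [18] study this problem as *policy teaching*. An agent plans in a known Markov Decision Process (MDP) with an unknown reward, and an interested party seeks limited incentives that induce a target policy. Their algorithm takes $O(|S|\log(H/\epsilon))$ rounds, where $H=1/(1-\gamma)$ and $\epsilon$ is the slack. Its analysis uses one linear constraint per observed policy. In their simulations, the number of rounds hardly grew with $|S|$, and they suggested that the many other constraints in each observation might be the reason.

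We ask whether those constraints can always be put to use. The obstacle is that decisions interact. The choice in one state depends on rewards up to $H$ steps away, and an experiment elsewhere changes which rewards those are. Testing all states at once can therefore produce interference $H$ times larger than the quantity being measured.

We show that the obstacle can be overcome in every MDP. With suitable exploratory payments, which we call *probes*, the number of rounds is polylogarithmic simultaneously in the number of states, the horizon and the inverse accuracy. It is linear in the number of actions, which is necessary for learning the reward, up to a logarithmic factor.

Our probes are more permissive than the incentives in [18]. They are nonnegative, but they depend on actions and may exceed the limits on the final incentive. The final incentive obeys all of the original limits. We also show that no such bound is possible for deterministic algorithms if the original payment cap applies in every round.

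### 1.1 Related work

Policy teaching was introduced by Zhang and Parkes [17] and builds on inverse reinforcement learning [11]. The closest results on learning the reward are due to Amin and Singh [3] and Amin, Jiang and Singh [2]. They need only logarithmically many experiments when the learner may *choose the dynamics*, which lets it decouple the states. For fixed dynamics and chosen additional rewards, [2] gives $O(d^2\log(d/\epsilon))$ rounds for $d$ reward parameters, under conditions on the environment and on tie-breaking. Villin et al. [14] select among a given family of dynamics.

Payments have also been used to learn about agents in routing games [4], bandit problems [13] and normal-form games [16], with bounds polynomial in the size of the problem. We know of no earlier bound that is polylogarithmic in $|S|$, $H$ and $1/\epsilon$ for arbitrary fixed dynamics.

Repeatedly removing a diagonally dominant subset is an idea from Laplacian solvers [8]. Here the policy must first be chosen so that a large such subset exists, much as one chooses a low-stretch spanning tree [1]. The averaging step in Lemma 2 is the performance difference identity [7], used in the spirit of Dekking and Host [5]. The capped flows in Lemma 3 resemble clearing vectors [6]. Section 5 relies on Wilson's algorithm [15].

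### 1.2 Outline

Section 2 gives the model and main results. Section 3 reduces them to a structural theorem. Section 4 proves that theorem for acyclic dynamics, and Section 5 handles cycles. Section 6 gives lower bounds.

## 2. POLICY TEACHING WITH PROBES

The agent faces a finite MDP $\{S,A,R,P,\gamma\}$ with $\gamma\in(0,1)$ and reward $R:S\times A\to[-1,1]$. Rewards on states are a special case. The interested party knows everything except $R$.

In each round the interested party offers a probe $\Delta:S\times A\to\mathbb R_{\ge0}$. It observes a deterministic stationary policy that is optimal from every state for $R+\Delta$, with ties broken arbitrarily. Thus the agent is myopic across rounds, as in the basic model of [18]. Adding a constant to $\Delta$ changes nothing, so we may describe probes using negative payments.

Let $\alpha^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$ be the advantage under policy $\pi$. It is linear in $R$ and at most $2H\|R\|_\infty$ in absolute value. A *shaping function* has the form $\Phi(s)-\gamma\sum_tP(s,a,t)\Phi(t)$. Adding one changes no advantage [10], so no probe can detect it. For every $\pi$, the difference $R-\alpha^\pi$ is a shaping function.

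*Definition 1.* A function $\widehat R$ is an *$\epsilon$-estimate* if $R-\widehat R$ is within $\epsilon$ of a shaping function in every coordinate.

**THEOREM 1.** *There is an absolute constant $k$ such that, for every MDP and $\epsilon\in(0,1)$, a deterministic elicitation algorithm finds an $\epsilon$-estimate in*
$$O\big(|A|\,\log^k(2|S|H)\,\log(2/\epsilon)\big)$$
*rounds, using probes bounded by a polynomial in $|S|$ and $H$.*

Following [18], an incentive $\Delta:S\to[0,\Delta_{max}]$ is *admissible* for a target $\pi_T$ if its cost $V_\Delta^{\pi_T}(start)$ is at most $D_{max}$. It has *slack* $\epsilon$ if, under $R+\Delta$, every action outside $\pi_T$ has advantage at most $-\epsilon$ relative to $\pi_T$.

**THEOREM 2.** *Within the bounds of Theorem 1, the interested party can gather enough information to do the following for every $\pi_T$, $\Delta_{max}$ and $D_{max}$. It either correctly reports that no admissible incentive has slack $\epsilon$, or returns an admissible incentive with slack $\epsilon/2$ that costs no more than any admissible incentive with slack $\epsilon$.*

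*Proof.* Find an $\epsilon/(8H)$-estimate $\widehat R$, increasing $k$ by one if needed. Advantages under $\widehat R+\Delta$ and $R+\Delta$ differ by at most $\epsilon/4$. Minimize cost over admissible incentives with slack $3\epsilon/4$ under $\widehat R$, which is the linear program of [18]. Every admissible incentive with true slack $\epsilon$ is feasible, and every feasible incentive has true slack $\epsilon/2$. ∎

## 3. ELICITATION IN PARALLEL

### 3.1 Blocks

We compare two actions at a time and treat discounting as termination. A *system* has a set $W$ of $n$ states, actions $\{0,1\}$, and nonnegative rows $P_a(s,\cdot)$ summing to at most $1-1/H$. The remaining probability leads to a terminal state $\dagger$. Put $L=\lceil\log_2(2nH)\rceil$.

For a policy $\sigma$, let $\bar\sigma$ switch every action and let $\sigma^s$ switch only the action at $s$. Define
$$G=(I-P_\sigma)^{-1},\qquad B=(I-P_{\bar\sigma})G,\qquad D(\sigma)=\det(I-P_\sigma).$$
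The matrix $B$ is the simplex tableau at $\sigma$. Its off-diagonal entries measure interference between decisions.

Let $h(t,s)$ be the probability that the $\sigma$-walk from $t$ visits $s$, with $h(s,s)=1$ and $h(\dagger,s)=0$. The probability of never returning to $s$ after taking action $a$ there is
$$e_a(s)=1-\sum_tP_a(s,t)h(t,s)\in[1/H,1].$$
We have $G(t,s)=h(t,s)/e_{\sigma(s)}(s)$. Together with Cramer's rule, this gives
$$B(s,s)=\frac{e_{\bar\sigma(s)}(s)}{e_{\sigma(s)}(s)}=\frac{D(\sigma^s)}{D(\sigma)}\in[1/H,H].\tag{1}$$

*Definition 2.* A *block* is a pair $(U,\sigma)$ with $U\subseteq W$ for which there are weights $u:U\to[1/(nH^2),1]$ such that
$$\sum_{t\in U\setminus\{s\}}|B(s,t)|\,u(t)\le\tfrac18B(s,s)\,u(s)\qquad\text{for all }s\in U.$$

**THEOREM 3.** *Every system has a block with $|U|=\Omega(n/L^{164})$.*

Two operations on systems will be useful.

- **Watching a subset.** Fix the actions outside $Z\subseteq W$ and record only visits to $Z$. This gives a system on $Z$. Its matrices $G$ and $B$ are the corresponding submatrices of the originals, because expected numbers of visits are unchanged.
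- **Deleting self-loops.** Condition each action on leaving its state. This multiplies the corresponding row of $I-P_a$ by a factor in $[1,H]$, so it only rescales rows and columns of $B$. A block of the new system with weights in $[1/(nH),1]$ is therefore a block of the old one.

### 3.2 Binary search on a block

Restrict the MDP to two actions, with $P_a(s,t)=\gamma P(s,a,t)$, and abbreviate $\alpha^\sigma(s)=\alpha^\sigma(s,\bar\sigma(s))$.

> **Algorithm 1** Parallel elicitation on a block $(U,\sigma)$
>
> 1. Set $\theta=2nH^4$. For $s\in U$, set $b(s)=B(s,s)u(s)$ and $\widehat\alpha(s)=0$.
> 2. Pay $0$ on all actions of $\sigma$ and $-\widehat\alpha(s)$ on $\bar\sigma(s)$ for $s\in U$. Penalize all other actions enough that they cannot be optimal. Observe the policy $\pi$.
> 3. For each $s\in U$, add $\frac37\theta b(s)$ to $\widehat\alpha(s)$ if $\pi(s)=\bar\sigma(s)$, and subtract it otherwise.
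> 4. Replace $\theta$ by $\frac47\theta$ and return to step 2.

**LEMMA 1.** *After $O(\log(2nH/\epsilon))$ rounds, $|\widehat\alpha(s)-\alpha^\sigma(s)|\le\epsilon$ for all $s\in U$.*

*Proof.* Let $y=\alpha^\sigma-\widehat\alpha$. We maintain $|y|\le\theta b$ on $U$. Since $1/(nH^3)\le b\le H$, this holds initially and implies the lemma.

Let $z(s),\bar z(s)\ge0$ be the amounts by which the actions $\sigma(s),\bar\sigma(s)$ fall short of the agent's optimal value $V^*(s)$ under the probe. Then $z$ vanishes outside $U$, and $V^*=G(R_\sigma+z)$. Since $\alpha^\sigma=R_{\bar\sigma}-BR_\sigma$, we get $y=Bz-\bar z$ on $U$.

Let $s$ maximize $z(s)/u(s)$, with value $m$. If $m>0$, then $\bar z(s)=0$, so $\theta b(s)\ge y(s)\ge\frac78mb(s)$. Hence $m\le8\theta/7$. At every $s\in U$, the off-diagonal part of $(Bz)(s)$ is therefore at most $\theta b(s)/7$ in absolute value.

If the agent chooses $\bar\sigma(s)$, then $\bar z(s)=0$ and $y(s)\ge-\theta b(s)/7$. Otherwise $z(s)=0$ and $y(s)\le\theta b(s)/7$. Step 3 moves to the midpoint of the remaining interval, whose radius is $\frac47\theta b(s)$. ∎

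The estimates stay within $O(nH^5)$, so penalties of size $O(nH^6)$ suffice.

### 3.3 Assembling the reward

*Proof of Theorem 1, given Theorem 3.* Fix an action $a_0$, and treat each pair $\{a_0,a\}$ separately. Let $W_1=S$. Find a block $(U_j,\sigma_j)$ of the system watched on $W_j$, fix the actions of $\sigma_j$ on $U_j$, and set $W_{j+1}=W_j\setminus U_j$. Extend each $\sigma_j$ to $S$ by the actions fixed earlier. Each pair is then a block of the full system. The process ends after $J=O(L^{165})$ steps, with $L$ computed for $n=|S|$.

Use Lemma 1 to learn $\alpha^{\sigma_j}$ on $U_j$ to accuracy $\epsilon'=\epsilon/(2H)^J$, for every $j$. We claim that this determines $\alpha^{\sigma_j}$ on all of $W_j$ to accuracy $(2H)^{J-j}\epsilon'$.

The claim holds for $j=J$. For smaller $j$, replace $R$ by the equivalent reward $\alpha^{\sigma_{j+1}}$. The policies $\sigma_j$ and $\sigma_{j+1}$ agree outside $W_{j+1}$, and this reward is zero on their common actions. Its values on $W_{j+1}$ thus determine $\alpha^{\sigma_j}$ on $W_{j+1}$, and errors grow by a factor of at most $2H$. This proves the claim.

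One more conversion gives $\alpha^{\pi_0}(\cdot,a)$ to accuracy $\epsilon$, where $\pi_0$ always plays $a_0$. Taken over all $a$, these values form an $\epsilon$-estimate. The number of rounds is $O(|A|J(JL+\log(2/\epsilon)))$. ∎

## 4. FINDING A BLOCK

We now prove Theorem 3. We may assume that the system has no self-loops, provided that we find weights in $[1/(nH),1]$. For a sufficiently small absolute constant $c_0>0$, set
$$\delta=(c_0/L)^{32},\qquad C=60L/\delta,\qquad\Lambda=C/\delta.$$
Constants hidden in $O(\cdot)$ in Section 5 do not depend on $c_0$.

### 4.1 A policy that resists perturbation

Start one walk from every state. The *flow* $\mu(s,a)$ of a randomized stationary policy is the expected total number of uses of $(s,a)$. Flows form the polytope
$$\mathcal P=\Big\{\mu\ge0:\ \sum_a\mu(t,a)=1+\sum_{s,a}\mu(s,a)P_a(s,t)\ \text{ for all }t\Big\},$$
whose vertices are the flows $\mu^\sigma$ of deterministic policies [12]. Each state carries flow at least $1$, and the total flow is at most $nH$.

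Given $\sigma$, write $d(t)=\mu^\sigma(t,\sigma(t))$ and $\bar\mu(s)=\mu(s,\bar\sigma(s))$. Multiplying the flow equations by $G$ gives
$$\mu(t,\sigma(t))=d(t)-\sum_s\bar\mu(s)B(s,t).\tag{2}$$
In particular, the flow at $s$ under $\sigma^s$ is $d(s)/B(s,s)$.

For a deterministic policy $\tau$, called the *tilt*, let $\nu$ be the flow of the policy that plays $\tau(s)$ with probability $\Lambda/(1+\Lambda)$. Let $w(s)=\nu(s,0)+\nu(s,1)\in[1,nH]$. Define
$$F(\mu)=\sum_{s,a}\frac{\psi(\mu(s,a))}{\nu(s,a)},\qquad\psi(x)=\int_0^x\ln\frac{1+nH}{1+y}\,dy.$$
Since $F$ is concave, it is minimized over $\mathcal P$ at a vertex. Fix such a vertex and call its policy $\sigma_\tau$.

**LEMMA 2.** *Let $\sigma=\sigma_\tau$. All but $\delta n$ states can be designated* cheap *so that the following holds. If $\mu\in\mathcal P$ and $\bar\mu$ is supported on cheap states, then*
$$\sum_{t\in\mathrm{Big}(\mu)}\frac{|\mu(t,\sigma(t))-d(t)|}{\nu(t,\sigma(t))}\le C\sum_s\frac{\bar\mu(s)}{\bar\nu(s)},\tag{3}$$
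*where $\mathrm{Big}(\mu)=\{t:|\mu(t,\sigma(t))-d(t)|\ge d(t)/2\}$.*

*Proof.* By (2), there are coefficients $g(s)$ with $\langle\nabla F(\mu^\sigma),\mu-\mu^\sigma\rangle=\sum_sg(s)\bar\mu(s)$ on $\mathcal P$.

At $x'$, the function $\psi$ lies below its tangent at $x$ by $(1+x)\chi(r)$, where $r=(x'-x)/(1+x)$ and $\chi(r)=(1+r)\ln(1+r)-r$. If $x\ge1$ and $|x'-x|\ge x/2$, then $|r|\ge1/4$. Convexity of $\chi$ and its values at $\pm1/4$ then give $\chi(r)\ge|r|/10$. Writing $\Sigma(\mu)$ for the left side of (3), we obtain
$$F(\mu)-F(\mu^\sigma)\le\sum_sg(s)\bar\mu(s)-\Sigma(\mu)/10.\tag{4}$$
The left side is nonnegative. Taking $\mu=\mu^{\sigma^s}$ shows that $g(s)\ge0$. Since $0\le\psi'\le L$ on $[0,nH]$,
$$\sum_sg(s)\bar\nu(s)\le\langle\nabla F(\mu^\sigma),\nu\rangle\le2nL.$$
Call $s$ cheap if $g(s)\bar\nu(s)\le3L/\delta$. All but $\delta n$ states are cheap, and (4) gives (3) even with $C/2$ in place of $C$. ∎

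### 4.2 From resistance to a block

*Definition 3.* A state $s$ is a *gate* of $\sigma$ if $B(s,s)\le\delta$.

By (1), the unused action at a gate almost always leads back to it.

**LEMMA 3.** *If some $\sigma_\tau$ has at least $\delta n$ cheap states that are not gates, then there is a block of size $\Omega(\delta^5n/L^4)$ with weights in $[1/(nH),1]$.*

*Proof.* Let $\sigma=\sigma_\tau$. The ratios $d(s)/w(s)$ lie in $[1/(nH),nH]$. Hence some set $U_0$ of at least $\delta n/(2L)$ cheap non-gates has all its ratios in one interval $[m,2m]$. Put $\beta=1/(8C(1+\Lambda))$.

*Capped flows.* Given $T\subseteq U_0$, let $\kappa=\beta d$ on $T$ and $\kappa=0$ elsewhere. Route the first $\kappa(s)$ units of flow at $s$ through $\bar\sigma(s)$, and the rest through $\sigma(s)$. Such a flow $\mu\in\mathcal P$ exists because
$$x\mapsto\mathbf 1+\sum_s\Big[\min\{x(s),\kappa(s)\}P_{\bar\sigma}(s,\cdot)+(x(s)-\kappa(s))_+P_\sigma(s,\cdot)\Big]$$
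is an $\ell_1$-contraction on nonnegative vectors.

Each state of $T\cap\mathrm{Big}(\mu)$ contributes at least $m/2$ to the left side of (3). The right side is at most $2m\beta C(1+\Lambda)|T|=m|T|/4$. Hence $T'=T\setminus\mathrm{Big}(\mu)$ contains at least half of $T$. Every $s\in T'$ still sends flow through $\sigma(s)$, so $\bar\mu(s)=\beta d(s)$.

*Positive entries.* Fix $t$ and take $T=\{s\in U_0:B(s,t)>0\}$. Since (2) is nonnegative, $\sum_{s\in T'}d(s)B(s,t)\le d(t)/\beta$. Repeat with $T\setminus T'$ in place of $T$. After at most $L$ steps nothing remains, so
$$\sum_{s\in U_0}d(s)B(s,t)_+\le Ld(t)/\beta.$$

*Negative entries.* Now take $T=U_0$ and put $U_1=T'$. For $t\in U_1$, equation (2) gives $|\sum_s\bar\mu(s)B(s,t)|\le d(t)/2$. The positive terms of this sum total at most $Ld(t)$, so the negative terms total at most $(L+\frac12)d(t)$ in absolute value. Therefore
$$\sum_{s\in U_1}d(s)|B(s,t)|\le3Ld(t)/\beta.$$

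*Sampling.* Let $x(s,t)=d(s)|B(s,t)|/(B(s,s)d(t))$. No state of $U_1$ is a gate, so $\sum_{s,t\in U_1}x(s,t)\le\lambda|U_1|$ with $\lambda=3L/(\beta\delta)$. Keep each state of $U_1$ independently with probability $p=1/(16\lambda)$. Then discard each $s$ whose sum of $x(s,t)$ over kept $t\ne s$ exceeds $1/8$.

In expectation, at most $8p^2\lambda|U_1|=p|U_1|/2$ states are discarded. Some outcome thus leaves at least $p|U_1|/2=\Omega(\delta^5n/L^4)$ states. They form a block with weights $u=1/d$. ∎

*Remark.* If the dynamics are acyclic apart from self-loops, as in finite-horizon problems, then $B(s,s)=1$ once self-loops are deleted. Lemmas 2 and 3 apply with $\delta=1/2$ and give blocks of size $\Omega(n/L^4)$.

## 5. HANDLING CYCLES

With cycles, almost every state can be a gate. An example is a line on which the agent can step left or right and always steps left. We show that a suitable tilt prevents this.

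If Lemma 3 applies for some tilt, Theorem 3 follows. We therefore assume the following and derive a contradiction.

**(G)** *For every tilt $\tau$, all but $2\delta n$ states are cheap gates of $\sigma_\tau$.*

We first show that under (G) the system consists almost entirely of long two-way lines. We then tilt outward from points on these lines.

### 5.1 Gates and random trees

Given a policy $\sigma$, let each state independently *pick* a successor according to $P_\sigma$, possibly $\dagger$. We use three standard facts.

1. By the matrix-tree theorem, the probability that the picks contain no cycle is $D(\sigma)$. Conditioned on this event, they form a random tree $\mathcal T$ rooted at $\dagger$, in which each state's pick is its parent.
2. Wilson's algorithm [15] generates $\mathcal T$. Taking the states in any order, it runs the walk from each until it meets the current tree, erases loops, and adds the resulting path. Facts 1 and 2 also hold when further states are made terminal.
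3. Put $E(\sigma)=\ln(1/D(\sigma))$. If changing one pick changes a function $f$ by at most $1$, then
$$\big|\mathbb E[f\mid\text{no cycle}]-\mathbb Ef\big|\le\sqrt{nE(\sigma)/2}.\tag{5}$$
This follows from the bound $\mathbb Ee^{r(f-\mathbb Ef)}\le e^{nr^2/8}$ [9] by applying Jensen's inequality on the conditioning event and optimizing $r$.

By (1), switching one action changes $E$ by at most $L$.

The *excursion* from $v$ takes the action $\bar\sigma(v)$ and then follows $\sigma$ until it reaches $v$ or $\dagger$. The next lemma allows self-loops.

**LEMMA 4.** *The excursion from $v$ can be coupled with $\mathcal T$ so that its first state $v'$ is independent of $\mathcal T$ and, with probability at least $1-B(v,v)$, one of the following holds:*

- *$v'=v$; or*
- *$v'$ is a proper descendant of $v$, and the excursion returns to $v$ from a child of $v$.*

*Proof.* Fix $v'\ne v$, and take a tree in which $v'$ is not a descendant of $v$. Deleting the pick of $v$ leaves a forest with roots $v$ and $\dagger$ in which $v'$ is attached to $\dagger$. The forests with these two roots have total probability $G(v,v)D(\sigma)$, the relevant minor of $I-P_\sigma$. By Fact 2, a fraction $1-h(v',v)$ of this probability attaches $v'$ to $\dagger$. Thus
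$$\Pr[v'\text{ is not a descendant of }v]\le G(v,v)(1-h(v',v)).$$
By (1), the right side averages to $B(v,v)$.

Now run Wilson's algorithm first from $v$ and then from $v'$, using the excursion for the second walk. If $v'$ becomes a proper descendant of $v$, that walk first meets the tree at $v$. Its last step survives loop erasure. ∎

**LEMMA 5.** *Let $\sigma=\sigma_\tau$ and $Z=\{s:\sigma(s)\ne\tau(s)\}$, and let $v\in Z$ be a cheap gate. With probability at most $6\delta$, the excursion from $v$ visits $Z\setminus\{v\}$, returns to $v$, and has $w(t)<2w(v)$ at the last state $t$ of $Z\setminus\{v\}$ that it visits.*

*Proof.* Let $d'$ be the state flows of $\sigma^v$, so that $d(v)\le\delta d'(v)$. For $t\in Z\setminus\{v\}$, let $r(t)$ be the probability that the next state of $Z$ on the $\sigma$-walk from $t$ is $v$. Under $\sigma^v$, every visit to $v$ starts an excursion. The probability of returning with last state $t$ is therefore at most $d'(t)r(t)/d'(v)$.

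Since $\sum_td(t)r(t)\le d(v)$, the states with $d'(t)\le2d(t)$ contribute at most $2\delta$. The other states lie in $\mathrm{Big}(\mu^{\sigma^v})$ and satisfy $d'(t)\le2(d'(t)-d(t))$. On $Z$ we have $\nu(t,\sigma(t))=w(t)/(1+\Lambda)$ and $\bar\nu(v)=\Lambda w(v)/(1+\Lambda)$. Summing over these other states, (3) gives
$$\sum_t\frac{d'(t)-d(t)}{w(t)}\le\frac{C\,d'(v)}{\Lambda\,w(v)}=\frac{\delta\,d'(v)}{w(v)}.$$
Those with $w(t)<2w(v)$ thus contribute at most $4\delta$. ∎

### 5.2 Policies with few cycles are nearly permutations

Let $X(\tau)$ be the expected number of states that nobody picks under $\tau$, without conditioning.

For $\sigma=\sigma_\tau$ and its tree $\mathcal T$, let $\zeta_v$ be the probability, given $\mathcal T$, that the action $\bar\sigma(v)$ does not lead to a proper descendant of $v$. Lemma 4 and (G) give
$$\mathbb E\sum_v\zeta_v\le3\delta n.\tag{6}$$
A leaf has $\zeta_v=1$, so $\mathcal T$ has at most $3\delta n$ leaves in expectation.

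**LEMMA 6.** *Assume (G).*

*(a) For every $\tau$, $E(\bar\sigma_\tau)\le6L\delta n$.*

*(b) If $E(\tau)\le\xi n$ with $\delta\le\xi\le1$, then $E(\bar\tau)=O(L^2\xi n)$ and $X(\tau)=O(L\sqrt\xi\,n)$.*

*Proof.* Write $\sigma=\sigma_\tau$.

(a) Fix a tree with $\sum_v\zeta_v\le3\delta n$. If every state picks a proper descendant or $\dagger$, there is no cycle. Hence
$$D(\bar\sigma)\ge\prod_v\max\{1-\zeta_v,1/H\}\ge\exp\Big(-2L\sum_v\zeta_v\Big).$$

(b) We first bound the set $Z$ where $\sigma$ and $\tau$ differ. Watch the system on $Z$, using their common actions elsewhere. Let $\rho(v)$ be the self-loop probability of $\tau(v)$ in the watched system.

By the Schur complement formula, $D(\tau)$ is the product of the determinant for the watched system and the principal minor on $W\setminus Z$. Each factor is a probability of having no cycle, so $D(\tau)\le\prod_{v\in Z}(1-\rho(v))$. At most $2\xi n$ states therefore have $\rho(v)>1/2$.

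Let $v\in Z$ be a cheap gate with $\rho(v)\le1/2$. Apply Lemma 4 to $\sigma$ in the watched system, and condition on $v'\ne v$. This leaves the law of the tree unchanged. By Lemma 5, with probability at least $1-14\delta$, the state $v$ has a child $t$ with $w(t)\ge2w(v)$.

In some tree, then, all but $(2\xi+16\delta)n$ states of $Z$ have such a child. Choosing one for each of them partitions $Z$ into paths that end at the exceptional states. Since $w$ doubles at each step, a path has at most $L$ states. Thus $|Z|\le18L\xi n$.

It follows that $E(\bar\tau)\le E(\bar\sigma)+L|Z|=O(L^2\xi n)$, and likewise $E(\sigma)=O(L^2\xi n)$. The unpicked states of a tree are its leaves, so (5) and (6) give
$$X(\tau)\le X(\sigma)+|Z|\le3\delta n+\sqrt{nE(\sigma)/2}+|Z|=O(L\sqrt\xi\,n).\qquad∎$$

**LEMMA 7.** *For every policy $\tau$, $\ \sum_v\big(1-\max_sP_\tau(s,v)\big)\le18X(\tau)$.*

*Proof.* Let $c(v)=\sum_sP_\tau(s,v)$. The state $v$ is unpicked with probability $\prod_s(1-P_\tau(s,v))\ge1-c(v)$. Since $\sum_vc(v)\le n$,
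$$\sum_v(c(v)-1)_+\le\sum_v(1-c(v))_+\le X(\tau).$$
So at most $2X(\tau)$ states have $c(v)>3/2$.

For any other $v$, every entry of its column except the largest is at most $3/4$. On $[0,3/4]$ we have $1-p\ge4^{-4p/3}$. Hence $v$ is unpicked with probability at least $(1-\max_sP_\tau(s,v))/16$. Summing over $v$ proves the lemma. ∎

### 5.3 Two-way lines

A *line* is a sequence of distinct states $v_1,v_2,\dots$ such that $P_1(v_i,v_{i+1})\ge1/2$ and $P_0(v_{i+1},v_i)\ge1/2$ for each consecutive pair. A single state counts as a line.

**LEMMA 8.** *Assume (G). After renaming the actions at each state, $W$ can be partitioned into $O(L^3\delta^{1/8}n)$ lines.*

*Proof.* Take any $\sigma_\tau$ and rename the actions so that it is the all-zero policy $\mathbf 0$. Lemma 6(a) gives $E(\mathbf 1)\le6L\delta n$. Lemma 6(b) then gives $E(\mathbf 0)=O(L^3\delta n)$, and also $X(\mathbf 0),X(\mathbf 1)=O(L^3\sqrt\delta\,n)$.

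Put $\eta=\delta^{1/4}<1/2$. By Lemma 7, there are injective partial maps $\phi_0,\phi_1$ on $W$ with $P_a(v,\phi_a(v))\ge1-\eta$, whose domains and images each omit $O(L^3\eta n)$ states.

In the random tree of $\mathbf 0$, call $v$ *regular* if:

- $\phi_0(v)$ is defined and is the parent of $v$;
- $\phi_1(v)$ is defined and is a proper descendant of $v$; and
- $v$ has exactly one child.

Each condition fails at $O(L^3\eta n)$ states in expectation. For the first, apply (5) to the number of failures. For the second, use (6), since a failure with $\phi_1(v)$ defined has $\zeta_v\ge1/2$. For the third, states with several children are no more numerous than leaves. Fix a tree and a number $\xi=O(L^3\eta)$, with $\xi\ge\eta$, such that at most $\xi n$ states are irregular and at most $\xi n$ lie outside the image of $\phi_1$.

Let $Y$ consist of the regular states $v$ whose parent $t$ is regular and has $\phi_1(t)\ne v$. For these states, $\phi_1(t)$ is a proper descendant of $v$, because $v$ is the only child of $t$. We show that $Y$ is small.

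Say that $v$ and $v'$ conflict if $\phi_0(v)\in\{v',\phi_1(v')\}$, or if this holds with their roles exchanged. By injectivity, each state has at most four conflicts. Choose a conflict-free set $Y'\subseteq Y$ with $|Y'|\ge|Y|/5$. Let $\tau'$ play $0$ on $Y'$ and $1$ elsewhere.

Suppose that every regular $v$ picks $\phi_{\tau'(v)}(v)$ and every other state picks $\dagger$. A step from a regular state outside $Y'$ increases depth in the fixed tree. A step from $Y'$, combined with the next step, also increases depth. These picks therefore contain no cycle, and $E(\tau')\le2\eta n+L\xi n$. By Lemma 6(b),
$$X(\tau')=O(L^3\delta^{1/8}n).$$

On the other hand, for all but $\xi n$ states $v\in Y'$, we have $\phi_0(v)=\phi_1(v')$ for some $v'$, necessarily outside $Y'$. Under $\tau'$, both $v$ and $v'$ pick this state with probability at least $1/4$. The states $\phi_0(v)$ are distinct, and there are at least as many unpicked states as states picked more than once. Hence $X(\tau')\ge(|Y'|-\xi n)/4$, which gives $|Y|=O(L^3\delta^{1/8}n)$.

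Keep the tree edge from $v$ to its parent whenever both are regular and $v\notin Y$. The kept edges form disjoint lines. At most $2\xi n+|Y|$ states lose their edge, and this number equals the number of lines. ∎

*Proof of Theorem 3.* Assume (G). Cut the lines of Lemma 8 into disjoint pieces of $2L+2$ states, ignoring remainders. The number of pieces is at least
$$\frac{n}{2L+2}-O(c_0^4n/L),$$
which exceeds $2\delta n$ when $c_0$ is small.

Let $\tau$ play $0$ on the first half of every piece, $1$ on the second half, and anything elsewhere. Let $\sigma=\sigma_\tau$. By (G), some piece $v_1,\dots,v_{2L+2}$ consists entirely of cheap gates of $\sigma$.

Suppose that $s=v_i$ and $t=v_{i+1}$ have $\sigma(s)=0$ and $\sigma(t)=1$. The unused action at each leads to the other with probability at least $1/2$. Put $e=\max\{e_0(s),e_1(t)\}>0$. Since both states are gates,
$$1-h(t,s)\le2e_1(s)\le2\delta e,\qquad1-h(s,t)\le2e_0(t)\le2\delta e.$$
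The $\sigma$-walk from either state returns to it with probability at least $h(s,t)h(t,s)$. Thus $e\le4\delta e$, which is impossible.

So $\sigma$ is nonincreasing along the piece. It therefore equals $1$ on the whole first half or $0$ on the whole second half. In either case it disagrees with $\tau$ on that half.

In the first case, for each $i\le L$, the excursion from $v_{i+1}$ steps to $v_i$ and straight back with probability at least $1/4>6\delta$. Lemma 5 gives $w(v_i)\ge2w(v_{i+1})$. Hence $w(v_1)\ge2^L>nH$, a contradiction. The second case is symmetric.

Thus (G) fails, and Lemma 3 gives a block of size $\Omega(\delta^5n/L^4)=\Omega(n/L^{164})$. ∎

### 5.4 Computing the blocks

The blocks depend only on $P$ and $\gamma$, so they can be prepared before meeting the agent. They can be found in expected $\mathrm{poly}(n,H)$ arithmetic operations on reals, counting logarithms as operations.

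An exact minimizer of $F$ is not needed. The proofs use (3) only for single switches and for at most $nL+1$ capped flows. To compute a capped flow, raise the source at every state from $0$ to $1$. Flows increase monotonically and each cap is crossed at most once, so $n+1$ linear systems suffice.

Now run a local search from any policy. If some $g(s)<-1/(nH)$, switch $s$. If one of the required instances of (3) fails, move to that flow. By (4), either move lowers $F$ by at least $1/(40nH)$. Then round to a deterministic policy one state at a time. Changing one state's randomization moves the flow along a segment, so concavity lets us round without raising $F$.

Since $0\le F\le(1+\Lambda)LnH$, the search stops after polynomially many moves. At that point $\sum_sg(s)_+\bar\nu(s)\le2nL+1\le3nL$, so all but $\delta n$ states are still cheap.

Finally, the contradiction uses (G) for only five tilts: an arbitrary one, $\mathbf 1$, $\mathbf 0$, $\tau'$ and the outward tilt. Try them in that order until Lemma 3 applies. The tree in Lemma 8 and the subset in Lemma 3 are found by repeated sampling, at the loss of a constant factor.

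## 6. LOWER BOUNDS

The dependence of Theorem 1 on $|A|$ and $\epsilon$ is essentially necessary, and so are probes that grow with the horizon.

**THEOREM 4.** *Consider deterministic algorithms.*

*(a) Finding an $\epsilon$-estimate can require $(|A|-1)\log(2/(5\epsilon))/\log|A|$ rounds.*

*(b) Let $\Delta_{max}\ge1$ and $H\ge5n^2(1+\Delta_{max})$. There is a teaching problem with $2n$ states and two actions that requires $n$ rounds if all payments lie in $[0,\Delta_{max}]$, even if they may depend on actions. Its target can be induced by state incentives in $[0,1]$, with slack $\gamma$ at every nonabsorbing state.*

*Proof.* (a) Take one state, so that shaping functions are constants. Give one action reward $0$, and let the others range over a grid of spacing $5\epsilon$ in $[-1,1]$. No two of these rewards share an $\epsilon$-estimate, and each round has only $|A|$ outcomes.

(b) Take a ring of $n$ states with reward $0$. At ring state $i$, the agent either moves to the next ring state or enters an absorbing state $i'$ with unknown reward $r_i\in[0,1]$. The target is to enter at every ring state. Paying $1-r_i$ at each $i'$ induces it with slack $\gamma$.

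In round $j<n$, let $p_i$ be the largest payment offered at $i'$. Among indices with no assigned reward, an adversary selects $i$ with the largest $p_i$ and sets $r_i=1-j/(2n)$. The last index will receive reward $1/2$.

At any index still unassigned, entering is worth at most $\Delta_{max}+H(r_i+p_i-1/(2n))$. Walking to $i$ and entering there is worth at least $\gamma^nH(r_i+p_i)\ge(H-n)(r_i+p_i)$. By the bound on $H$, the second value is strictly larger. The agent therefore enters at no unassigned index, and its response does not depend on the later assignments. The target is not induced in the first $n-1$ rounds. ∎

With $\Delta_{max}=1$ and $H=10n^2$, these instances require $n$ rounds under the cap, whereas Theorem 1 learns the reward in $\mathrm{polylog}(n)$ rounds to any inverse-polynomial accuracy.

## 7. CONCLUSIONS

An observed policy contains one decision per state. With unbudgeted probes on actions, an inverse-polylogarithmic fraction of these decisions can always be made informative at once. Without changing the dynamics, the interested party can therefore learn the reward and teach any teachable policy in a number of rounds polylogarithmic in the number of states and the horizon.

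Our proof gives an exponent of 331 in Theorem 1 for general dynamics and 11 for acyclic dynamics, and we have not tried to optimize either. The true exponent remains open. It is also open whether probes on states alone suffice, and whether the blocks can be computed in time polynomial in $n$ and $\log H$.
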